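# On the limits of Laplace-approximate inference in multilevel Poisson and logistic models

Claude

*Autonomous unpublished manuscript*

### Summary

Ogden (2018) bounded the error in the order-$k$ Laplace approximation to a multilevel log-likelihood by $\sum_j n_j^{-k}$, where the $n_j$ are the level-2 cluster sizes. She suggested that efficient inference should be possible under a weaker condition than the vanishing of this sum. We determine how much weaker it can be.

We treat Poisson and logistic random intercept models with cluster-level covariates and polynomially many clusters of comparable size $m$. The level-2 variance $\tau_0\gg 1/m$ is bounded and comparable to the total variance. On parameter sets with bounded means and level-2 variance at least a multiple of $\tau_0$, log-likelihood ratios have error $O_p(\tau_0^{-1}\sum_j n_j^{-k-1})$.

A balanced three-level example attains this rate for every $k$. There the approximation shifts the estimate of a small level-3 variance by an explicit multiple of $m^{-k-1}$. Exactly one power of the cluster size is therefore gained when $\tau_0$ is fixed. If $\tau_0$ may shrink, estimation can fail when $\sum_j n_j^{-k}$ diverges arbitrarily slowly.

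**Keywords**: Approximate likelihood; Generalized linear mixed model; Lower bound; Variance component

## 1 Introduction

In a multilevel random intercept model, the observations fall into $d$ level-2 clusters of sizes $n_1,\dots,n_d$, which are nested in larger clusters. The log-likelihood $\ell$ is the logarithm of a $d$-dimensional integral, and is often replaced by a Laplace approximation $\tilde\ell_k$ of some order $k$. By bounding the terms in the series of Shun and McCullagh (1995), Ogden (2018) obtained
$$\epsilon_k(\theta)=\tilde\ell_k(\theta)-\ell(\theta)=O_p\Big(\sum_{j=1}^d n_j^{-k}\Big),$$
whatever the higher levels of the hierarchy. She expected the maximizer of $\tilde\ell_k$ to be efficient when
$$\sum_{j=1}^d n_j^{-k}\to0, \tag{1}$$
and suggested that a study of the score would give a weaker condition. The obstacle she identified is that different parameters are informed at different rates.

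Two-level models support the suggestion. For a logistic model with fixed variance and clusters of size $m$, Ogden (2017) showed that the first-order approximation gives valid inference if $d=o(m^4)$, whereas (1) requires $d=o(m)$. Breslow and Lin (1995) and Stringer and Bilodeau (2022) also study approximation error in two-level models.

For the integral itself, Bilodeau et al. (2022) give lower bounds in fixed dimension, and Katsevich (2024) and Katsevich and Katsevich (2026) give sharp remainder bounds in growing dimension. Such lower bounds do not limit inference, since an error that is constant in $\theta$ is harmless. To our knowledge, Ogden's question has remained open for more than two levels.

In Section 2, we confirm the suggestion for Poisson and logistic models satisfying Condition 1 below. If $\tau_0$ is the true level-2 variance, (1) may be replaced by
$$\tau_0^{-1}\sum_{j=1}^d n_j^{-k-1}\to0. \tag{2}$$

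In Section 3, we prove our main result, a matching lower bound. In a balanced three-level model with a small level-3 variance, the approximation subtracts $\kappa_k m^{-k-1}$ from the estimate of that variance. The constant $\kappa_k$ is explicit, and is non-zero for every $k$ except in the logistic model with zero intercept. The shift does not decrease as more clusters are observed. Depending on $k$, it either erases variation that the exact likelihood detects or creates variation that is absent.

It follows that (2) is sharp, and that no condition allowing the sum in (1) to diverge works for all $\tau_0$. We also show that, for Poisson responses and $k=1$, spurious zero estimates persist when the cluster size is fixed.

## 2 Error in log-likelihood ratios

### 2.1 The model

Let $b(x)=e^x$ for Poisson responses and $b(x)=\log(1+e^x)$ for binary responses. The observations in level-2 cluster $j$ share the linear predictor
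$$v_j=\mu_j+u^{(2)}_j+\sum_{l=3}^L u^{(l)}_{c_l(j)},\qquad \mu_j=x_j^T\beta .$$
Here $c_l(j)$ is the level-$l$ cluster containing $j$, the clusters are nested, and the effects are independent, with distribution $N(0,\sigma_l^2)$ at level $l$. Thus $v\sim N_d(\mu,\Sigma)$, with density $\phi(v;\mu,\Sigma)$. Write $Q=\Sigma^{-1}$ and $\theta=(\beta,\sigma_2^2,\dots,\sigma_L^2)$.

Let $y_j$ be the total response in cluster $j$, and define
$$g(v)=\sum_j\{n_jb(v_j)-y_jv_j\}+\tfrac12(v-\mu)^TQ(v-\mu).$$
This function is strictly convex. We write $\hat v$ for its minimizer and $H$ for its Hessian there.

### 2.2 A series expansion for the score

For $t>0$, let
$$F(t)=t\log\Big[(2\pi t)^{-d/2}\det(Q)^{1/2}\int e^{-g(v)/t}\,dv\Big].$$
Up to a term free of $\theta$, we have $\ell=F(1)$. For fixed data, Laplace's method gives $F(t)\sim\sum_{a\ge0}F_at^a$ as $t\downarrow0$, and the order-$k$ approximation is
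$$\tilde\ell_k=F_0+\dots+F_k.$$
This is Ogden's definition: $F_0+F_1$ is the usual Laplace approximation, and $F_{l+1}$ is her level-$l$ contribution. Integrating over the original effects $u$ instead of $v$ gives the same function $F$, and hence the same approximations.

Let $E_t$ denote expectation under the density proportional to $e^{-g/t}$. For a polynomial $p(v)$, write
$$E_tp\sim\sum_{a\ge0}[p]_at^a,\qquad E^{[k]}p=\sum_{a=0}^k[p]_a .$$
The functional $E^{[k]}$ is linear and preserves constants, but need not be positive. As a convention, we put $E^{[\infty]}=E_1$ and $\tilde\ell_\infty=\ell$. Let $M_a=[v]_a$ and $J_a=\partial M_a/\partial y^T$, so that $M_0=\hat v$ and $J_0=H^{-1}$.

**Proposition 1.** *For $1\le k\le\infty$, with derivatives taken in $(\mu,Q)$,*
$$\nabla\tilde\ell_k=E^{[k]}\,\nabla\log\phi(v;\mu,\Sigma). \tag{3}$$
*The matrices $J_a$ are symmetric, and for finite $k$,*
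$$E^{[k]}(vv^T)-(E^{[k]}v)(E^{[k]}v)^T=\sum_{a=0}^{k-1}J_a-\sum_{\substack{1\le a,a'\le k\\ a+a'>k}}M_aM_{a'}^T. \tag{4}$$

*Proof.* Differentiation under the integral gives
$$\nabla F(t)=\tfrac t2\nabla\log\det Q-E_t\nabla g,\qquad E_t(vv^T)=(E_tv)(E_tv)^T+t\,\frac{\partial E_tv}{\partial y^T}.$$
The derivatives of $F(t)$ and $E_tv$ are thus expressed by polynomial moments, whose Laplace expansions hold locally uniformly in $(y,\mu,Q)$. Integrating those expansions shows that the series for $F(t)$ and $E_tv$ may be differentiated termwise. Now equate coefficients and sum over the powers $0,\dots,k$. For $k=\infty$, set $t=1$. ∎

Equation (3) is Fisher's identity, applied order by order.

### 2.3 The first-order case

For $k=1$, the right side of (4) is $H^{-1}-M_1M_1^T$, where
$$(M_1)_i=-\tfrac12\sum_j (H^{-1})_{ij}\,n_jb'''(\hat v_j)\,(H^{-1})_{jj} \tag{5}$$
is the leading term in the gap between the conditional mean and mode of $v$.

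For clusters of size $m$, the entries of $M_1M_1^T$ are of order $m^{-2}$, so they are negligible for a single random effect. But consider the average of $N$ effects. The contribution of $H^{-1}$ to its variance is of order $(mN)^{-1}$, while that of $-M_1M_1^T$ typically stays of order $m^{-2}$. When $N\gg m$, the approximate score therefore treats this average as having negative conditional variance. This is the source of our lower bounds.

### 2.4 Assumptions

We consider a sequence of models indexed by $m\to\infty$, with $k$ fixed. The hierarchy, the parameter set $\Theta$ and the true parameter may all depend on $m$. Let $\tau_0$ be the true value of $\sigma_2^2$, and put $\omega=m\tau_0$.

**Condition 1.** *There is a constant $A>1$ such that:*

1. *$m\le n_j\le Am$ for all $j$, and $d\le m^A$;*
2. *$\tau_0\le A$, $\omega\to\infty$, and the true value of $\sum_l\sigma_l^2$ is at most $A\tau_0$;*
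3. *$\Theta$ contains the true parameter, and $\max_j|\mu_j|\le A$ and $\sigma_2^2\ge\tau_0/A$ throughout $\Theta$.*

The number of levels is unrestricted, and the higher-level variances may be zero.

### 2.5 An upper bound

The following result is proved in Appendix A.

**Theorem 1.** *Under Condition 1, for each $k\ge1$,*
$$\sup_{\theta,\theta'\in\Theta}|\epsilon_k(\theta)-\epsilon_k(\theta')|=O_p\Big(\tau_0^{-1}\sum_{j=1}^dn_j^{-k-1}\Big).$$

Under (2), exact and approximate likelihood ratio statistics therefore differ by $o_p(1)$, and a maximizer of $\tilde\ell_k$ maximizes $\ell$ to within $o_p(1)$. For any prior on $\Theta$, the total variation distance between the exact and approximate posteriors is also $o_p(1)$.

## 3 Lower bounds in a three-level model

### 3.1 The model

Take $L=3$, with $D\ge2$ level-3 clusters, which we call groups. Each group contains $N$ level-2 clusters of size $m$, so $d=DN$. Let $\mu_j=\beta$, $\tau=\sigma_2^2$ and $s=\sigma_3^2$. A group average of the $v_j$ has variance $V=s+\tau/N$. True values carry the subscript $0$.

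**Condition 2.** *Condition 1 holds for this model, with*
$$\Theta=\{(\beta,\tau,s):|\beta|\le A,\ \ \tau_0/A\le\tau\le A\tau_0,\ \ s\ge0\}.$$
*In addition, $\beta_0\in(-A,A)$ is fixed, $N\to\infty$, $s_0/\tau_0\to0$ and $\tau_0\to\tau_*\ge0$.*

For an array $x=(x_{cj})$, indexed by group and by cluster within group, define
$$S_w(x)=\frac1{D(N-1)}\sum_{c,j}(x_{cj}-\bar x_c)^2,\qquad S_b(x)=\frac1D\sum_c(\bar x_c-\bar x)^2 .$$
Let $v^\circ$ be the realized vector of linear predictors, and put
$$s^\circ=S_b(v^\circ)-S_w(v^\circ)/N.$$
The positive part of $s^\circ$ is the maximum likelihood estimator we would use if $v^\circ$ were observed. By normal theory,
$$D^{1/2}(s^\circ-s_0)/V_0=D^{-1/2}(X-D)+O_p(N^{-1/2}),\qquad X\sim\chi^2_{D-1}. \tag{6}$$

### 3.2 The shift in the variance estimate

Let $B_1=1/2$, $B_2=1/6$, $B_3=0,\dots$ be the Bernoulli numbers. For $a\ge1$, define
$$\delta_a(x)=-\frac{B_a}{a}\times\begin{cases}e^{-ax}&\text{(Poisson)},\\ (1+e^{-x})^a-(1+e^x)^a&\text{(logistic)}.\end{cases}$$
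With $Z\sim N(\beta_0,\tau_*)$, put
$$\gamma_a=E\,\delta_a(Z),\qquad \kappa_k=\sum_{a=1}^k\gamma_a\gamma_{k+1-a}.$$
For example, $\kappa_1=e^{\tau_*-2\beta_0}/4$ in the Poisson model and $\kappa_1=e^{\tau_*}\sinh^2\beta_0$ in the logistic model.

**Proposition 2.** *Consider the Poisson model, or the logistic model with $\beta_0\ne0$. Then $\kappa_k>0$ if $k=1$ or $k\equiv2,3\pmod 4$, and $\kappa_k<0$ for all other $k$.*

*Proof.* Write $\gamma_a=-B_ah_a/a$. In the Poisson model, $h_a>0$. In the logistic model,
$$h_a=-2\sum_{i=1}^a\binom ai e^{i^2\tau_*/2}\sinh(i\beta_0).$$
In both cases the $h_a$ are non-zero and share a sign, so $\gamma_a\gamma_{a'}$ has the sign of $B_aB_{a'}$.

The case $k=1$ follows. Recall that $B_a=0$ for odd $a>1$, and that $B_a$ has sign $(-1)^{a/2+1}$ for even $a$. For even $k$, this gives $\kappa_k=2\gamma_1\gamma_k$, with sign $(-1)^{k/2+1}$. For odd $k\ge3$, only even $a$ contribute, and each such term has sign $(-1)^{(k+1)/2}$. ∎

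Let $\hat s$ and $\tilde s_k$ be the $s$-components of maximizers of $\ell$ and $\tilde\ell_k$ over $\Theta$, with all three parameters estimated. These exist with probability tending to one. The remaining results of this section are proved in Appendix B.

**Theorem 2.** *Suppose Condition 2 holds, and fix $k\ge1$.*

*(a) Uniformly in $s\ge0$,*
$$\epsilon_k(\beta_0,\tau_0,s)-\epsilon_k(\beta_0,\tau_0,0)=-\{\kappa_k+o_p(1)\}\,\frac{d}{2\tau_0m^{k+1}}\,\frac{Ns}{\tau_0+Ns}.$$

*(b) The exact and approximate estimators satisfy*
$$\hat s=\big[s^\circ+O_p(\omega^{-1/2}V_0)\big]_+,$$
$$\tilde s_k=\Big[s^\circ-\frac{\kappa_k+o_p(1)}{m^{k+1}}+O_p(\omega^{-1/2}V_0)\Big]_+ .$$
*The same expressions hold for any local maximizers.*

Part (a) shows that the rate in Theorem 1 is attained whenever $\kappa_k\neq0$. Part (b) shows how the error affects the estimator.

### 3.3 Consequences for efficiency

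By (6), the sampling error of $\hat s$ has scale $V_0D^{-1/2}$ when $D=o(\omega)$. We call $\tilde s_k$ *equivalent* to $\hat s$ if $\tilde s_k-\hat s=o_p(V_0D^{-1/2})$.

**Corollary 1.** *Suppose Condition 2 holds, $\kappa_k\ne0$, $D=o(\omega)$ and $s_0=O(\tau_0/N)$. Then $\tilde s_k$ is equivalent to $\hat s$ if and only if*
$$D^{-1/2}\,\tau_0^{-1}\sum_{j=1}^dn_j^{-k-1}\to0 .$$

For a fixed number of groups, this is exactly (2). It includes the case in which every parameter is fixed and $s_0=0$, the null hypothesis in a test for variation between groups. The factor $D^{-1/2}$ shows that the threshold for inference depends on the grouping, although Ogden's error bound does not.

Just beyond the threshold, the estimator can fail completely.

**Corollary 2.** *Fix $k\ge1$ and $\beta_0$, with $\beta_0\neq0$ in the logistic model. Let $\lambda_m\to\infty$ arbitrarily slowly. For each of the following requirements, there is a sequence of models satisfying it and Condition 2, with $s_0>0$:*

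1. *$\tau_0$ is fixed and $\sum_jn_j^{-k-1}\le\lambda_m$;*
2. *$\tau_0\to0$ and $\sum_jn_j^{-k}\le\lambda_m$.*

*In both sequences, $D\to\infty$ and $D^{1/2}(\hat s/s_0-1)\to N(0,8)$ in distribution. However,*
$$\Pr(\tilde s_k=0)\to1\ \text{ if }\kappa_k>0,\qquad \tilde s_k/s_0\to\infty\ \text{ in probability if }\kappa_k<0 .$$

In the coordinates $(\beta,\tau/\tau_0,s/s_0)$, the true parameter in these examples is a fixed interior point of a fixed set, and the Laplace estimator is inconsistent. When $\tilde s_k=0$, the approximate likelihood ratio statistic for $s=0$ is exactly zero.

The second sequence satisfies Ogden's assumptions on the derivatives of $g$, uniformly in $j$ and $\theta$. It gives a dichotomy under Condition 1. Boundedness of $\sum_jn_j^{-k}$ implies (2), and so suffices for valid inference, but no rate of divergence suffices.

### 3.4 Clusters of fixed size

The zero estimates do not require shrinking parameters. For $x,x'\in\mathbb R^N$, let
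$$\operatorname{dist}(x,x')=\min_\pi N^{-1}\sum_j|x_j-x'_{\pi(j)}|,$$
where the minimum is over permutations. This is the Wasserstein distance between the empirical distributions, and equals the $L^1$ distance between their distribution functions. Write $y_c$ for the vector of cluster totals in group $c$.

**Theorem 3.** *Consider the Poisson model of Section 3.1, without Condition 2, and fix $m\ge1$ and $A>1$. There is an $\eta>0$, depending only on $m$ and $A$, for which the following holds for all $N$ and $D$.*

*Suppose that in each group the mean total is at most $A$ and the proportion of non-zero totals is at least $1/A$. If $\operatorname{dist}(y_c,y_{c'})\le\eta$ for all $c,c'$, then every maximizer of $\tilde\ell_1$ over $\mathbb R\times[1/A,A]\times[0,A]$ has $s=0$.*

To apply this, fix $m$, $D$, $\beta_0$, $\tau_0$ and $s_0>0$, take $A$ large in terms of $(m,\beta_0,\tau_0)$, and let $N\to\infty$. The empirical distribution in group $c$ converges almost surely, in Wasserstein distance, to a Poisson–lognormal law that depends continuously on $u_c^{(3)}$. So there is a $u_*>0$, free of $D$ and $s_0$, such that
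$$\liminf_{N\to\infty}\Pr(\tilde s_1=0)\ge\Pr\big(\max_c|u_c^{(3)}|\le u_*\big).$$
The right side is close to one for small $s_0$. Yet the group means converge to distinct limits, so the evidence against $s=0$ becomes conclusive. The case $m=1$ is the common model with an observation-level random effect for overdispersion.

### 3.5 Scope of the results

Theorems 1 and 2 do not cover within-cluster covariates, very unequal cluster sizes or bounded $m\tau_0$. The lower bounds concern a level-3 variance that is small or zero. They show that (2) is sharp over the models allowed by Condition 1, and leave room for weaker conditions when every variance is fixed and positive.

## Appendix A Proof of the upper bound

We need bounds on true remainders, so we do not use the termwise bounds of Ogden (2018).

Throughout, $\|\cdot\|$ denotes the maximum norm of a vector, or the maximum absolute row sum of a matrix. Constants $C$ may depend on $A$ and on fixed orders of expansion.

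Both cumulant functions satisfy $e^{-|x|}/4\le b''(x)\le e^{|x|}$ and $|b^{(q)}|\le C_qb''$ for $q\ge3$, with $C_3=1$. Hence
$$b''(x+\xi)\le e^{|\xi|}b''(x),\qquad |b'(x+\xi)-b'(x)|\ge b''(x)(1-e^{-|\xi|}). \tag{7}$$

Let $z_j=(b')^{-1}(y_j/n_j)$, which may be infinite, and let $v^\circ$ be the realized linear predictors. Put $r=C_0(\log\omega)^{1/2}$ and define
$$\mathcal E=\{\|v^\circ\|\le r-1,\ \ \|z-v^\circ\|\le1\}.$$
For a large enough constant $C_0$, we have $\Pr(\mathcal E)\to1$. Indeed,
$$\tau_0\log m=\tau_0\log\omega-\tau_0\log\tau_0\le A\log\omega+1,$$
so the first requirement follows from Gaussian tail bounds and $d\le m^A$. By (7), the event $|z_j-v_j^\circ|>1$ requires $|y_j/n_j-b'(v_j^\circ)|\ge b''(v_j^\circ)/2$. When $|v_j^\circ|\le r$, Bernstein's inequality bounds its conditional probability by $2\exp(-m^{1-o(1)})$.

We work on $\mathcal E$, and write $\tilde O(x)$ for a quantity bounded in absolute value by $Ce^{Cr}x$. Note that $Ce^{Cr}=\omega^{o(1)}$ and $1/m\le A/\omega$.

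Let $\mathcal Q$ be the convex set of symmetric matrices with
$$\sum_{l\ne j}|Q_{jl}|\le Q_{jj}\le A/\tau_0\quad\text{for all }j.$$
Its elements are positive semidefinite and satisfy $\|Q\|\le2Am/\omega$.

This set contains $\Sigma^{-1}$ for every $\theta\in\Theta$, an instance of a known property of ultrametric matrices (Martínez et al., 1994). To see this, start from $\sigma_2^{-2}I$ and add the levels in turn. On each level-$l$ block, $Q$ becomes
$$Q-\frac{\sigma_l^2\,(Q1)(Q1)^T}{1+\sigma_l^2\,1^TQ1}.$$
This step keeps the row sums non-negative and the off-diagonal entries non-positive, and does not increase the diagonal.

When $z$ is finite, $E_t$ is defined for every $Q\in\mathcal Q$, including $Q=0$. Write $[p]_a^0$ for the value of $[p]_a$ at $Q=0$, and let $W_z=\operatorname{diag}\{n_jb''(z_j)\}$.

**Lemma 1.** *Let $p=v_i$ or $p=v_iv_j$, and fix $a,K\ge0$. Uniformly in $i,j$ and in $\|z\|\le r$, $\|\mu\|\le A$ and $Q\in\mathcal Q$:*

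*(a) $E_1p-E^{[K]}p=\tilde O(m^{-K-1})$.*

*(b) $[p]_a=[p]_a^0+\tilde O(m^{-a}\omega^{-1})$, and $|[p]_a^0|\le Cm^{-a}(e^{C|z_i|}+e^{C|z_j|})$.*

*(c) $\|J_a\|=\tilde O(m^{-a-1})$, and $\|J_0-W_z^{-1}\|=\tilde O(m^{-1}\omega^{-1})$.*

*(d) $[v_j]_0^0=z_j$, and $[v_j]_a^0=n_j^{-a}\delta_a(z_j)$ for $a\ge1$.*

We first deduce the theorem.

*Proof of Theorem 1.* Join the pairs $(\mu,Q)$ belonging to $\theta$ and $\theta'$ by a line segment. Along it, $Q$ is positive definite and lies in $\mathcal Q$. The derivative of $\log\phi$ along the segment has the form
$$\text{constant}+f^Tv+v^TRv,$$
where $R$ is symmetric and $\|f\|,\|R\|\le C/\tau_0$.

By parts (a) and (b) of Lemma 1, with $K=k+1$,
$$|E_1p-E^{[k]}p|\le Cm^{-k-1}(e^{C|z_i|}+e^{C|z_j|})$$
for large $m$. Integrating (3) along the segment gives
$$|\epsilon_k(\theta)-\epsilon_k(\theta')|\le C\tau_0^{-1}m^{-k-1}\sum_je^{C|z_j|}.$$
On $\mathcal E$ we have $|z_j|\le|v_j^\circ|+1$. The $v_j^\circ$ are normal with bounded means and variances, so the last sum is $O_p(d)$. ∎

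The proof of the lemma uses a moment recursion obtained by integration by parts, familiar as the Schwinger–Dyson equations. The use of a maximum principle to obtain dimension-free bounds is in the spirit of Helffer and Sjöstrand (1994).

*Proof of Lemma 1.* **The mode.** The equation $\nabla g=0$ reads
$$b'(v_j)=b'(z_j)-n_j^{-1}\{Q(v-\mu)\}_j .$$
On the cube $\|v-z\|\le1$, the last term is $\tilde O(\omega^{-1})$. By (7), applying $(b')^{-1}$ to the right side maps this cube continuously into a concentric cube of radius $\tilde O(\omega^{-1})$. Brouwer's theorem and strict convexity give $\|\hat v-z\|=\tilde O(\omega^{-1})$.

It follows that $\|H-W_z\|=\tilde O(m/\omega)$. Writing $G=mH^{-1}$, a Neumann series gives
$$\|G\|=\tilde O(1),\qquad\|G-mW_z^{-1}\|=\tilde O(\omega^{-1}). \tag{8}$$
This proves (c) for $J_0$.

**A moment bound.** For $0<t\le1$, put
$$\xi=v-\hat v,\qquad w=\min_jn_jb''(\hat v_j),\qquad\lambda=\tfrac14(w/t)^{1/2}.$$
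For large $m$, we have $\lambda\ge2$. By (7), $g(v)-g(\hat v)\ge w\sum_j(|\xi_j|-1)$. Since $w/t=16\lambda^2$, this justifies the integrations by parts below.

Choose $j$ to maximize $E_t\cosh(\lambda\xi_j)$. We have
$$\partial_jg=n_j\{b'(\hat v_j+\xi_j)-b'(\hat v_j)\}+(Q\xi)_j .$$
By diagonal dominance, $(Q\xi)_j$ is a non-negative combination of $\xi_j$ and terms $\xi_j\pm\xi_l$. By convexity of $\cosh$,
$$\lambda\sinh(\lambda\xi_j)(\xi_j\pm\xi_l)\ge\cosh(\lambda\xi_j)-\cosh(\lambda\xi_l).$$
The choice of $j$ therefore gives $E_t\{\sinh(\lambda\xi_j)(Q\xi)_j\}\ge0$. Integrating by parts and using (7),
$$\begin{aligned}
t\lambda E_t\cosh(\lambda\xi_j)&=E_t\{\sinh(\lambda\xi_j)\,\partial_jg\}\\
&\ge wE_t\{|\sinh(\lambda\xi_j)|(1-e^{-|\xi_j|})\}\\
&\ge\frac{w}{4\lambda}\{E_t\cosh(\lambda\xi_j)-\cosh1\}.
\end{aligned}$$
The last step restricts to $\lambda|\xi_j|\ge1$, and uses $\tanh1\ge1/2$ and $1-e^{-1/\lambda}\ge1/(2\lambda)$.

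Since $w/(4\lambda)=4t\lambda$, we obtain $E_t\cosh(\lambda\xi_l)\le\frac43\cosh1$ for every $l$. With $h=t/m$, Hölder's inequality now gives, for fixed $q$ and any indices,
$$E_t\big(|\xi_{i_1}\cdots\xi_{i_q}|\,e^{|\xi_l|}\big)=\tilde O(h^{q/2}). \tag{9}$$

**The recursion.** Let $\alpha_{qj}=n_jb^{(q+1)}(\hat v_j)/(m\,q!)$, which is $\tilde O(1)$. Taylor's theorem gives
$$\partial_jg=(H\xi)_j+m\sum_{q=2}^{2K+1}\alpha_{qj}\xi_j^q+\tilde O\big(m|\xi_j|^{2K+2}e^{|\xi_j|}\big).$$
For a monomial $P$ in $\xi$ of bounded degree, $E_t(P\,\partial_jg)=tE_t\partial_jP$. Multiply by $(H^{-1})_{ij}$ and sum over $j$. By (8) and (9),
$$E_t(\xi_iP)=\sum_jG_{ij}\Big\{hE_t\partial_jP-\sum_{q=2}^{2K+1}\alpha_{qj}E_t(\xi_j^qP)\Big\}+\tilde O(h^{K+1}). \tag{10}$$

Give $h^a$ times a moment of degree $q$ the weight $2a+q$. Compared with the left side, each term on the right of (10) has either greater weight, or equal weight and smaller degree. The absolute values of the coefficients sum to $\tilde O(1)$.

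Apply (10) repeatedly to every non-constant term of weight below $2K+2$. The process stops after a number of rounds that depends only on $K$. By (9), the terms of weight at least $2K+2$ total $\tilde O(h^{K+1})$. Thus
$$E_tP=\sum_{a=0}^Kh^aT_a(P)+\tilde O(h^{K+1})\qquad(0<t\le1),$$
with coefficients free of $t$. Uniqueness of asymptotic expansions gives $T_a(P)=m^a[P]_a$. Setting $t=1$ and using $v=\hat v+\xi$ proves (a).

**The coefficients.** By (9), $T_a(P)=0$ if $\deg P>2a$. Comparing coefficients in (10) gives, for $a\ge1$,
$$T_a(\xi_iP)=\sum_jG_{ij}\Big\{T_{a-1}(\partial_jP)-\sum_{q=2}^{2a}\alpha_{qj}T_a(\xi_j^qP)\Big\}.$$
Use induction upwards in $a$ and downwards in the degree. It shows that $T_a(P)=\tilde O(1)$, and that $T_a(P)$ is Lipschitz in $(G,\alpha)$ with constant $\tilde O(1)$, for the row sum norm on $G$ and the maximum norm on $\alpha$.

Replacing $Q$ by $0$ changes $\hat v$, $G$ and $\alpha$ by $\tilde O(\omega^{-1})$. At $Q=0$, the matrix $G$ is diagonal, so the recursion for $p$ involves only the indices $i$ and $j$. These two facts prove (b).

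An infinitesimal change $\dot y$ in $y$ changes $\hat v$ by $H^{-1}\dot y$. It therefore changes each of $\hat v$, $G$ and $\alpha$ by $\tilde O(\|\dot y\|/m)$. Hence $\|J_a\dot y\|=\tilde O(m^{-a-1}\|\dot y\|)$, which proves (c).

Finally, let $Q=0$ and $n=n_j/t$. In the Poisson model, $e^{v_j}$ is gamma with shape $ne^{z_j}$ and rate $n$. In the logistic model, $b'(v_j)$ is beta with parameters $nb'(z_j)$ and $n\{1-b'(z_j)\}$. With $\psi$ the digamma function, $E_tv_j$ is respectively
$$\psi(ne^{z_j})-\log n\qquad\text{or}\qquad\psi\{nb'(z_j)\}-\psi[n\{1-b'(z_j)\}].$$
The expansion $\psi(x)\sim\log x-\sum_{a\ge1}B_a/(ax^a)$ proves (d). ∎

## Appendix B Proofs for the three-level model

We first record the sampling properties of $z$. Let $\zeta_j=z_j-v_j^\circ$ if $|z_j-v_j^\circ|\le1$, and $\zeta_j=0$ otherwise. Then $z'=v^\circ+\zeta$ equals $z$ on $\mathcal E$. Write $\bar\delta_{a,c}$ for the average of $\delta_a(z'_j)$ over group $c$.

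**Lemma 2.** *Under Condition 2,*
$$S_w(\zeta)=O_p(\tau_0/\omega),\qquad S_b(\zeta)=O_p(V_0/\omega),\qquad D^{-2}\sum_{c,c'}\operatorname{dist}(z'_c,z'_{c'})^2=O_p(V_0).$$
*Moreover, $\bar z'_c\to\beta_0$ and $\bar\delta_{a,c}\to\gamma_a$ in mean square.*

*Proof of Theorem 2.* **The score.** Up to a constant,
$$\log\phi=-\frac{D(N-1)}2\Big\{\log\tau+\frac{S_w(v)}\tau\Big\}-\frac D2\log V-\frac1{2V}\sum_c(\bar v_c-\beta)^2 .$$
For $1\le k\le\infty$, define
$$\nu=E^{[k]}v,\qquad U_w=E^{[k]}S_w(v),\qquad U_b=D^{-1}\sum_cE^{[k]}(\bar v_c-\beta)^2 .$$
By (3),
$$\begin{aligned}
\partial_\beta\tilde\ell_k&=D(\bar\nu-\beta)/V,\\
\partial_s\tilde\ell_k&=D(U_b-V)/(2V^2),\\
\partial_\tau\tilde\ell_k&=D(N-1)(U_w-\tau)/(2\tau^2)+N^{-1}\partial_s\tilde\ell_k .
\end{aligned} \tag{11}$$
Both $S_w(v)$ and $(\bar v_c-\beta)^2$ are quadratic polynomials whose coefficients have bounded absolute sum. The $\tilde O$ bounds in Lemma 1(a) and (b) therefore apply to them.

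In particular, $U_b=\tilde O(1)$ uniformly on $\Theta$. So $\partial_s\tilde\ell_k<0$ for large $s$, and maximizers exist on $\mathcal E$. All estimates below are uniform in $\theta$, because those of Lemma 1 are.

**Part (a).** By Lemma 1,
$$m^{k+1}(E_1-E^{[k]})(\bar v_c-\beta_0)^2=m^{k+1}\big[(\bar v_c-\beta_0)^2\big]^0_{k+1}+\tilde O(\omega^{-1}).$$
At $Q=0$ the coordinates are independent, with variances $t\,\partial E_tv_j/\partial y_j$. By Lemma 1(d), the first term on the right equals
$$2(\bar z_c-\beta_0)\bar\delta_{k+1,c}+\sum_{a=1}^k\bar\delta_{a,c}\bar\delta_{k+1-a,c}+N^{-2}\sum_j\frac{\delta_k'(z_{cj})}{b''(z_{cj})}.$$
Average over the groups, which are identically distributed. The last term contributes $O_p(1/N)$, and by Lemma 2 the others contribute $\kappa_k+o_p(1)$. Hence
$$\partial_s\epsilon_k(\beta_0,\tau_0,s)=-\frac{D\{\kappa_k+o_p(1)\}}{2V^2m^{k+1}}.$$
Integration over $s$ proves (a).

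**The approximate conditional means.** Let $k$ be finite. The density $e^{-g/t}$ factorizes over groups, so
$$\nu_c=z_c+\Psi(z_c),$$
where $\Psi:[-r,r]^N\to\mathbb R^N$ is the same map for every group and commutes with permutations. Its Jacobian is
$$\Big(\sum_{a=0}^kJ_a-W_z^{-1}\Big)W_z .$$
The first factor is symmetric, so by Lemma 1(c) the absolute row and column sums of the Jacobian are $\tilde O(\omega^{-1})$. Thus $\Psi$ has Lipschitz constant $\tilde O(\omega^{-1})$ in both the $\ell^1$ and $\ell^2$ norms.

The map $\Psi$ sends constant vectors to constant vectors. Comparing $z_c$ with $\bar z_c1$ in $\ell^2$ gives
$$S_w(\nu-z)\le\tilde O(\omega^{-2})\,S_w(z).$$
Comparing $z_c$ with the best permutation of $z_{c'}$ in $\ell^1$, and using $S_b(x)=(2D^2)^{-1}\sum_{c,c'}(\bar x_c-\bar x_{c'})^2$, gives
$$S_b(\nu-z)\le\tilde O(\omega^{-2})\,D^{-2}\sum_{c,c'}\operatorname{dist}(z_c,z_{c'})^2 .$$
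Now $S_w^{1/2}$ and $S_b^{1/2}$ are seminorms, $S_w(v^\circ)=\tau_0\{1+o_p(1)\}$ and $S_b(v^\circ)=O_p(V_0)$. Lemma 2 therefore yields
$$S_w(\nu)=S_w(v^\circ)+O_p(\omega^{-1/2}\tau_0),\qquad S_b(\nu)=S_b(v^\circ)+O_p(\omega^{-1/2}V_0).$$
Also $\|\nu-z\|=\tilde O(\omega^{-1})$, so $\bar\nu=\beta_0+o_p(1)$.

**The approximate second moments.** Let $\Omega$ be the matrix in (4). Its entries are $\tilde O(m^{-1})=\tilde O(\tau_0/\omega)$, so
$$U_w=S_w(v^\circ)+O_p(\omega^{-1/2}\tau_0). \tag{12}$$
With $1_c$ the indicator vector of group $c$,
$$U_b=(\bar\nu-\beta)^2+S_b(\nu)+\frac1{DN^2}\sum_c1_c^T\Omega1_c .$$
By Lemma 1(c), the matrices $J_a$ contribute $\tilde O\{(mN)^{-1}\}=\tilde O(V_0/\omega)$ to the last term. By Lemma 1(b) and (d), the products $M_aM_{a'}^T$ contribute
$$-m^{-k-1}\Big\{\frac1D\sum_c\sum_{a=1}^k\bar\delta_{a,c}\bar\delta_{k+1-a,c}+\tilde O(\omega^{-1})\Big\}.$$
Lemma 2 then gives
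$$U_b=(\bar\nu-\beta)^2+S_b(v^\circ)-\frac{\kappa_k+o_p(1)}{m^{k+1}}+O_p(\omega^{-1/2}V_0). \tag{13}$$

For the exact likelihood, apply these results at a fixed order $K\ge A+2$. By Lemma 1(a), passing from $E^{[K]}$ to $E_1$ changes $\bar\nu$, $U_w$ and $U_b$ by $\tilde O(m^{-K-1})$. This is $o(\omega^{-1/2}V_0)$, since $\omega^{-1/2}V_0\ge m^{-A-1}$. So the estimate of $\bar\nu$, (12) and (13) all hold for $k=\infty$, with the term in $\kappa_k$ omitted.

**Part (b).** With probability tending to one, the following argument applies to every local maximizer. Since $\bar\nu=\beta_0+o_p(1)$, (11) excludes $\beta=\pm A$, so $\beta=\bar\nu$. Then (12) and (13) give $U_w=\tau_0\{1+o_p(1)\}$ and $U_b=o_p(\tau_0)$.

If $s>0$, then $U_b=V$, and $\partial_\tau\tilde\ell_k$ has the sign of $U_w-\tau$. This excludes the endpoints of the range of $\tau$. Hence $\tau=U_w$ and $s=U_b-U_w/N$.

If $s=0$, then $U_b\le\tau/N$, and $\partial_\tau\tilde\ell_k$ has the sign of $(1-1/N)U_w+U_b-\tau$. The endpoints are again excluded, so $\tau=(1-1/N)U_w+U_b$. The inequality $U_b\le\tau/N$ becomes $U_b\le U_w/N$.

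In both cases $s=(U_b-U_w/N)_+$. Substituting (12) and (13) proves (b). ∎

*Proof of Lemma 2.* We use the inequality of Gebelein (1941): if $(X_1,X_2)$ is bivariate normal with equal marginals and correlation $\varrho\ge0$, then $\operatorname{cov}\{f(X_1),f(X_2)\}\le\varrho\operatorname{var}f(X_1)$ for square-integrable $f$.

Let $f_j$ be the same square-integrable function of $(v_j^\circ,y_j)$ for every $j$. Apply the inequality to $E(f_j\mid v_j^\circ)$, with $\varrho=s_0/(s_0+\tau_0)$. This gives
$$\operatorname{var}(\bar f_c)\le\Big(\frac1N+\frac{s_0}{\tau_0}\Big)\operatorname{var}(f_1)=\frac{V_0}{\tau_0}\operatorname{var}(f_1). \tag{14}$$

By (7), $|\zeta_j|\le2|y_j/m-b'(v_j^\circ)|/b''(v_j^\circ)$. The conditional fourth central moment of $y_j/m$ is at most $C\{b''(v_j^\circ)^2m^{-2}+b''(v_j^\circ)m^{-3}\}$, so $E\zeta_j^4=O(m^{-2})$. Hence $ES_w(\zeta)=O(1/m)$, and by (14), $ES_b(\zeta)=O(V_0/\omega)$.

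Let $P$ be the distribution function of $z'_j$, and $P_c$ its empirical version in group $c$. Since $E(z'_j-\beta_0)^4=O(\tau_0^2)$, Markov's inequality gives $\int\{P(1-P)\}^{1/2}=O(\tau_0^{1/2})$. Applying (14) to indicators and using Minkowski's inequality,
$$\Big\{E\Big(\int|P_c-P|\Big)^2\Big\}^{1/2}\le(V_0/\tau_0)^{1/2}\int\{P(1-P)\}^{1/2}=O(V_0^{1/2}).$$
The bound on the distances follows from the triangle inequality.

Finally, $z'_j$ converges in distribution to $N(\beta_0,\tau_*)$, and each of its exponential moments is bounded. So $Ez_j'\to\beta_0$ and $E\delta_a(z'_j)\to\gamma_a$. Since $V_0/\tau_0\to0$, (14) gives the convergence in mean square. ∎

*Proof of Corollary 1.* Let $\Lambda=D^{1/2}m^{-k-1}/V_0$. Since $V_0$ is of order $\tau_0/N$, $\Lambda$ has the same order as the quantity in the statement. Put $Y=D^{1/2}s^\circ/V_0$. As $D=o(\omega)$, Theorem 2 gives
$$D^{1/2}(\tilde s_k-\hat s)/V_0=\big[Y-\{\kappa_k+o_p(1)\}\Lambda\big]_+-Y_++o_p(1).$$
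This tends to zero if $\Lambda\to0$.

Conversely, (6) shows that $\liminf\Pr(Y\ge1)>0$. On the event $Y\ge1$, apart from a set of vanishing probability, the right side is at least $\min(1,|\kappa_k|\Lambda/2)-o_p(1)$ in absolute value. So equivalence requires $\Lambda\to0$. ∎

*Proof of Corollary 2.* Choose integers $q\to\infty$ with $q^4\le\min(\lambda_m,m)$. In both sequences take $D=q$ and $s_0=\tau_0/N$.

- For the first, fix $\tau_0$ and take $N=qm^{k+1}$. Then $\sum_jn_j^{-k-1}=q^2$.
- For the second, take $\tau_0=q^2/m$ and $N=q^3m^k$. Then $\sum_jn_j^{-k}=q^4$.

Condition 2 holds for large $A$. In both cases $D=o(\omega)$, $V_0=2s_0$ and $s_0=o(m^{-k-1})$. The conclusions follow from (6), Proposition 2 and Theorem 2. ∎

Ogden's assumptions ask that $g$ be smooth with a unique minimum, and that its normalized inverse Hessian and higher derivative arrays have bounded absolute row sums. In the second sequence $\tau_0\log m\to0$, so $\|z\|$ and $\|\hat v\|$ are bounded with probability tending to one. The higher derivative arrays are then diagonal with entries $O(m)$, and $\|mH^{-1}\|=O(1)$ by (8). Her assumptions therefore hold with normalizing terms $n_j=m$.

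*Proof of Theorem 3.* Constants now depend only on $m$ and $A$. We first study one group, with totals in the convex set
$$\mathcal Y=\Big\{y\in[0,\infty)^N:\ \bar y\le A,\ \ N^{-1}\sum_j\min(y_j,1)\ge1/A\Big\}.$$

**Explicit formulae.** Put $\lambda=s/V\in[0,1)$, so that $Q=\tau^{-1}(I-\lambda11^T/N)$. Let $x$ be the average of the $\hat v_j$, and define
$$w_j=me^{\hat v_j},\qquad q_j=\frac\tau{1+\tau w_j},\qquad\chi=\frac1N\sum_jq_jw_j,\qquad\vartheta=1-\lambda+\lambda\chi .$$
Then $\max(\chi,1-\lambda)\le\vartheta\le1$. The Sherman–Morrison formula gives
$$H^{-1}=\operatorname{diag}(q)+\frac{\lambda\,qq^T}{\tau N\vartheta},\qquad H^{-1}1=q/\vartheta .$$
By (5), the entries of $M_1$ have average $-\Delta$, where
$$\Delta=\frac1{2N\vartheta}\sum_jq_jw_j\Big(q_j+\frac{\lambda q_j^2}{\tau N\vartheta}\Big). \tag{15}$$
The bracket is $(H^{-1})_{jj}$. It is at most $\tau+s\le2A$, because $\Sigma-H^{-1}$ is positive semidefinite. Hence
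$$0<\Delta\le A\min\{1,\chi/(1-\lambda)\}.$$

Write $\rho=x-\beta-\Delta$, and use a subscript $c$ for the value in group $c$. The identities (4) and (11) need no asymptotic assumptions. Together with $N^{-2}1^TH^{-1}1\le V$, they give
$$\partial_\beta\tilde\ell_1=\frac1V\sum_c\rho_c,\qquad\partial_s\tilde\ell_1\le\frac1{2V^2}\sum_c(\rho_c^2-\Delta_c^2). \tag{16}$$

**Locating $\beta$.** Let $u=\beta+\lambda(x-\beta)$. The equations for the mode are
$$\hat v_j+\tau me^{\hat v_j}=u+\tau y_j. \tag{17}$$
Their average gives
$$(1-\lambda)(x-\beta)=x-u=\tau(\bar y-\bar w).$$
We claim that there is a constant $R>0$ such that, throughout $\mathcal Y$,
$$u\ge R\ \Rightarrow\ x<u,\qquad u\le-R\ \Rightarrow\ x-u>A\chi. \tag{18}$$

For the first claim, suppose $x\ge u>\log(A/m)$. Jensen's inequality gives $\bar w>A\ge\bar y$, which contradicts $x-u=\tau(\bar y-\bar w)$.

For the second, the solution of (17) at fixed $u$ increases with $y_j$ and is at most $u+\tau y_j$. Replacing $y_j$ by $\min(y_j,1)$ gives $x-u\ge\tau(1/A-me^{u+\tau})$. Also
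$$\chi\le N^{-1}\sum_j\min(1,\tau me^{u+\tau y_j}),$$
which tends to zero uniformly as $u\to-\infty$, by Markov's inequality. This proves (18).

If $\beta\ge R$, then $x\ge\beta$ would give $x\ge u\ge R$, contrary to (18). So $\rho<0$. If $\beta\le-R-A$, there are two cases:

- when $u\le-R$, (18) gives $x-\beta>A\chi/(1-\lambda)\ge\Delta$;
- when $u>-R$, we have $x-\beta\ge u-\beta>A\ge\Delta$.

In both cases $\rho>0$. By (16), maximizers therefore exist, and each satisfies $\sum_c\rho_c=0$ and $|\beta|\le R+A$.

**The sign of the variance score.** Fix the parameter at a maximizer. Since $u$ lies between $\beta$ and $x$, (18) implies $|u|\le R+A$ for every $y\in\mathcal Y$.

By (17), the $w_j$ are then bounded below by a positive constant, and so are $\chi$ and $\vartheta$. At least half of the $y_j$ are at most $2A$, and for those $j$, $w_j$ is also bounded above. Hence (15) gives $\Delta\ge c_0$ for a constant $c_0>0$.

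The Jacobian $\partial\hat v/\partial y^T=H^{-1}$ has non-negative entries, and its column sums $q_j/\vartheta$ are bounded. So $\hat v$ is Lipschitz on $\mathcal Y$ in the $\ell^1$ norm, with a constant free of $N$. The quantities $q_jw_j$, $q_j^2w_j$ and $q_j^3w_j$ are bounded functions of $\hat v_j$ with bounded derivatives. By (15) and symmetry in the coordinates,
$$|\rho_c-\rho_{c'}|\le C\operatorname{dist}(y_c,y_{c'})\le C\eta .$$
The $\rho_c$ sum to zero, so $|\rho_c|\le C\eta$ for every $c$. If $\eta<c_0/C$, then (16) gives $\partial_s\tilde\ell_1<0$. At a maximizer this is possible only if $s=0$. ∎

## References

Bilodeau, B., Tang, Y. and Stringer, A. (2022). On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442.

Breslow, N. E. and Lin, X. (1995). Bias correction in generalised linear mixed models with a single component of dispersion. *Biometrika* 82, 81–91.

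Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* 21, 364–379.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics* 74, 349–409.

Katsevich, A. (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Martínez, S., Michon, G. and San Martín, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications* 15, 98–106.

Ogden, H. (2017). On asymptotic validity of naive inference with an approximate likelihood. *Biometrika* 104, 153–164.

Ogden, H. (2018). On the error in Laplace approximations of high-dimensional integrals. arXiv:1808.06341. Published in *Stat* 10 (2021).

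Shun, Z. and McCullagh, P. (1995). Laplace approximation of high dimensional integrals. *Journal of the Royal Statistical Society, Series B* 57, 749–760.

Stringer, A. and Bilodeau, B. (2022). Fitting generalized linear mixed models using adaptive quadrature. arXiv:2202.07864.
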